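\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exemp}[thm]{Example}
\newtheorem*{Definition}{Definition}

\title{The risk-volatility bandit with an arbitrary spread:\\ exact phase boundaries and a re-entrant phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hongler and Rivier compared the Gittins index of a Brownian arm with that of a risky arm whose hidden drift takes two opposite values. For a small drift and comparable volatilities, they showed that the risky arm is preferred above one level of wealth and the Brownian arm below another. We determine the phase diagram for an arbitrary law of the drift. The main tool is a two-sided bound for the index under mixtures of changes of measure. We find the best upper threshold valid for all rewards, and a necessary and sufficient condition for every reward to have a lower threshold. This condition reveals a fourth phase, in which the risky arm can be preferred again at very low wealth. Among laws with support bounded below, we also characterize those for which the two thresholds always merge into one. The original model is one of them, whatever the size of its drift.
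\end{abstract}

\noindent{\bf MSC2020 classification:} 60G40, 93E20, 60J60.

\section{Problem, background and results}

\subsection{Introduction}

An investor can fund one of two ventures at a time. The first fluctuates without a trend. The second also carries a hidden trend, good or bad, which shows itself only while the venture is funded. One expects a rich investor to back the second venture and a poor one to retreat to the first. Is this always correct, and does the preference change at a single level of wealth?

This is a two-armed bandit problem, and it is solved by engaging the arm with the larger Gittins index \cite{K,EK,KM2}. For increasing rewards, the index was computed by Karatzas \cite{K} for time-homogeneous diffusions and by Kaspi and Mandelbaum \cite{KM1} for L\'evy processes. Noba, P\'erez, Yamazaki and Zhang \cite{NPYZ} recently treated both classes under random intervention times. In all these cases it is optimal to stop when the arm falls below its starting point.

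The work closest to ours is that of Hongler and Rivier \cite{HR}. They compute the index after a change of measure with density $\ee^{-\Gamma t}F(X_t)/F(X_0)$ \cite[Theorem 3.1]{HR}. They then compare a Brownian arm of volatility $\sigma_1$ with the dynamic mean-preserving spread of \cite{ARH}, which is a Brownian motion of volatility $\sigma_2$ with hidden drift $\pm\sigma_2\sqrt{2\Gamma}$. Let $\alpha$ be the discount rate. If $\Gamma<\alpha/2$ and
\begin{equation}\label{HRwindow}
\sqrt{1+\Gamma/\alpha}-\sqrt{\Gamma/\alpha}<\frac{\sigma_2}{\sigma_1}<\sqrt{1+\Gamma/\alpha}+\sqrt{\Gamma/\alpha},
\end{equation}
the risky arm has the larger index above a level $x_+$ and the smaller index below a level $x_-$ \cite[Theorem 4.1]{HR}. The preference between these levels is left undetermined.

We let the hidden drift have any law. The risky arm is then time-inhomogeneous in general, and the formulas above do not apply to it. Stopping problems with a hidden drift have been studied for other criteria, for instance in \cite{EV} with a general prior and in \cite{GK} with a two-point prior. Our upper bound for the index has a precedent in the work of Bather \cite{B}; see also \cite[Eqs.\ (7), (9)]{Y}. For unit volatility, a Gaussian prior $N(u,v)$ and a reward equal to the drift, he showed that the index, expressed as a reward rate, is at most $u+v/\sqrt{2\alpha}$. The same constant $1/\sqrt{2\alpha}$ appears below for arbitrary priors and rewards that depend on the position.

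\subsection{Model}

Let $\pi$ be a probability measure on $\R$, other than a point mass, with all exponential moments finite. We call it the \emph{spread}, and put
\[
H(t,x)=\int \ee^{\theta x-\sigma_2^2\theta^2t/2}\,\pi(\dd\theta),\qquad
\pi_{t,x}(\dd\theta)=\frac{\ee^{\theta x-\sigma_2^2\theta^2t/2}}{H(t,x)}\,\pi(\dd\theta).
\]
The arms are driven by independent Wiener processes:
\begin{subequations}
\begin{align}
\dd X^{(1)}_t&=\sigma_1\,\dd W^{(1)}_t,\label{arm1}\\
\dd X^{(2)}_t&=\sigma_2^2\,\partial_x\ln H(t,X^{(2)}_t)\,\dd t+\sigma_2\,\dd W^{(2)}_t.\label{arm2}
\end{align}
\end{subequations}
Here $t$ is the \emph{age} of the arm, the time for which it has been engaged.

Started at age $t$ and position $x$, the second arm has density $H(t+s,X_s)/H(t,x)$ with respect to the driftless motion. By the formulas of Girsanov and Bayes, it can therefore be realized as
\begin{equation}\label{hidden}
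X_s=x+\sigma_2^2\Theta s+\sigma_2W_s,\qquad
\operatorname{Law}(\Theta\mid X_r,\ r\le s)=\pi_{t+s,X_s},
\end{equation}
with $\Theta\sim\pi_{t,x}$ independent of $W$. In particular it does not explode. If $\pi$ is centered, the arm started at $(0,0)$ is a mean-preserving spread of $\sigma_2W$ in the sense of \cite{RS}, but we do not need centering. The model of \cite{HR} is
\begin{equation}\label{HRmodel}
\pi=\tfrac12(\delta_{-A}+\delta_A),\qquad A=\sqrt{2\Gamma}/\sigma_2 .
\end{equation}

By Widder's theorem \cite{W}, every positive solution of $\partial_tH+\frac12\sigma_2^2\partial_{xx}H=0$ on $(0,\infty)\times\R$ is a mixture of the above exponentials. Our moment condition holds automatically after any positive shift of the age. So Eq.\eqref{arm2} covers every change of measure of Brownian motion by a positive space-time harmonic function.

\subsection{Results}

We use the notation
\begin{equation}\label{notation}
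\ell=\frac{\sigma_2}{\sqrt{2\alpha}},\quad B_0=\frac{\sqrt{2\alpha}}{\sigma_1},\quad
B(\theta)=\sqrt{\theta^2+\ell^{-2}},\quad \beta(\theta)=B(\theta)-\theta .
\end{equation}
Thus $\ell B_0=\sigma_2/\sigma_1$, and $\beta$ decreases strictly from $\infty$ to $0$. Let $\theta_-$ and $\theta_+$ be the infimum and supremum of the support of $\pi$, and let $\theta_0$ be the distance from $0$ to this support. Define
\[
b_1=\beta(\theta_+),\qquad b_2=B(\theta_0)-\theta_-,\qquad b_3=\beta(\theta_-).
\]
Then $0\le b_1<b_2\le b_3\le\infty$, and $b_2<b_3$ exactly when $\theta_0<|\theta_-|<\infty$. Finally, let $\Delta(t,x)=M^{(2)}(t,x)-M^{(1)}(x)$ be the difference of the two indices.

\begin{itemize}
\item[a)] {\bf Indices under mixtures of changes of measure.} The index of a mixture of ordered diffusions lies between two explicit averages of the indices of its components (Theorem \ref{thm:mix}). With one component, the setting of \cite[Theorem 3.1]{HR}, the two averages coincide.

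\item[b)] {\bf The phase diagram for every spread.} The phase boundaries are $B_0=b_1,b_2,b_3$ (Theorem \ref{thm:phase}). For $b_1<B_0<b_2$, the conclusion of \cite[Theorem 4.1]{HR} holds for every reward. For $b_2<B_0<b_3$ it fails: the risky arm is preferred again at very low wealth if the reward flattens fast enough, and $\Delta$ can even change sign infinitely often (Theorem \ref{thm:reentrant}). This phase is absent from the model \eqref{HRmodel}, where $b_2=b_3$.

\item[c)] {\bf A single threshold.} Suppose $\theta_->-\infty$. One can take $x_-=x_+$ for all rewards and all $B_0\in(b_1,b_3)$ if and only if $\theta_0=|\theta_-|$ (Theorem \ref{thm:single}). This closes the gap in \cite[Theorem 4.1]{HR}, for every $\Gamma>0$ (Corollary \ref{cor:HR}).
\end{itemize}

Section \ref{sec:homog} collects known facts about homogeneous arms. Section \ref{sec:mix} proves a), and Section \ref{sec:alloc} proves b) and c).

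\section{Gittins' index for time-homogeneous diffusions}\label{sec:homog}

\begin{Definition}[Rewards and indices]
A \emph{reward} is a bounded, continuous, strictly increasing function $h$ on $\R$. As in \cite{K,HR}, it is \emph{admissible} if it also has bounded first and second derivatives and $h'(x)\to0$ as $|x|\to\infty$. For an arm $X$ with a given initial state, and a stopping time $\tau\in[0,\infty]$ of its filtration, write
\[
\I(f)=\E\int_0^\tau\ee^{-\alpha s}f(X_s)\,\dd s,\qquad D=\alpha\,\I(1)=1-\E\,\ee^{-\alpha\tau}.
\]
The \emph{Gittins index} is $M=\sup\I(h)/D$, the supremum being over all $\tau$ with $D>0$. The same definition applies to any bounded nondecreasing $h$.
\end{Definition}

\subsection{The index of a diffusive arm}

Consider
\begin{equation}\label{sde}
\dd X_s=m(X_s)\,\dd s+\sigma\,\dd W_s,\qquad m\text{ globally Lipschitz}.
\end{equation}
Let $\varphi$ and $\eta$ be the positive decreasing and increasing solutions of $\frac{\sigma^2}2u''+mu'=\alpha u$. Let $\rho(y)=\exp\int_0^y2m/\sigma^2$, and let $T_z$ be the hitting time of $z$. We use two standard facts \cite[Chapter II]{BS}. First, $\E_y\ee^{-\alpha T_z}=\varphi(y)/\varphi(z)$ for $y\ge z$. Second, with $\eta$ suitably normalized, the resolvent of a bounded Borel function $f$ is
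\begin{equation}\label{green}
p_f(y):=\E_y\int_0^\infty\ee^{-\alpha s}f(X_s)\,\dd s
=\varphi(y)\int_{-\infty}^yf\eta\rho+\eta(y)\int_y^\infty f\varphi\rho .
\end{equation}
Define the tail average
\[
\langle f\rangle_y=\int_y^\infty f\varphi\rho\Big/\int_y^\infty\varphi\rho .
\]

The next formula is due to Karatzas \cite{K}, under a restriction on $m'$. The stopping rule behind it is standard for order-preserving arms; see \cite{KM2,NPYZ}. We include a proof because we need the lemma on which it rests.

\begin{thm}[Karatzas' formula]\label{thm:K}
For bounded nondecreasing $h$, the index of the arm \eqref{sde} at $x$ is $M(x)=\langle h\rangle_x/\alpha$. Moreover, for $\tau=T_{x-\varepsilon}$ and $\varepsilon\downarrow0$,
\begin{equation}\label{limits}
\I(h)/D\to M(x),\qquad D/\varepsilon\to-\varphi'(x)/\varphi(x)>0 .
\end{equation}
\end{thm}

\begin{lem}\label{lem:res}
For bounded Borel $f$ and $y\ge z$,
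\begin{equation}\label{killed}
\E_y\int_0^{T_z}\ee^{-\alpha s}f(X_s)\,\dd s=\frac{\varphi(y)}\alpha\int_z^y\langle f\rangle_v\,(1/\varphi)'(v)\,\dd v .
\end{equation}
Suppose also that $f=0$ on $(-\infty,z)$, that $\langle f\rangle_z=0$, and that $\langle f\rangle_v\ge0$ for $v\ge z$. Then $p_f$ vanishes on $(-\infty,z]$ and is given by \eqref{killed} on $[z,\infty)$. For the arm started at $z$, we have $\I(f)\le0$ for every $\tau$.
\end{lem}

\begin{proof}
By \eqref{green}, $(p_f/\varphi)'(y)=(\eta/\varphi)'(y)\int_y^\infty f\varphi\rho$. Comparison with $f=1$, for which $p_f=1/\alpha$, gives $(p_f/\varphi)'=\alpha^{-1}\langle f\rangle\,(1/\varphi)'$. The left side of \eqref{killed} is $p_f(y)-p_f(z)\varphi(y)/\varphi(z)$, so \eqref{killed} follows by integration.

Under the additional hypotheses, \eqref{green} shows that $p_f=0$ on $(-\infty,z]$. Hence $p_f$ is given by \eqref{killed} above $z$, and $p_f\ge0$. The strong Markov property yields $\I(f)=p_f(z)-\E_z[\ee^{-\alpha\tau}p_f(X_\tau)]\le0$.
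\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:K}]
The map $v\mapsto\langle h\rangle_v$ is nondecreasing, so Lemma \ref{lem:res} applies with $z=x$ to $f=(h-\langle h\rangle_x)\one_{[x,\infty)}$. Since $h-\langle h\rangle_x\le f$, we get $\alpha M(x)\le\langle h\rangle_x$. Eq.\eqref{killed} with $y=x$ and $z=x-\varepsilon$, applied to $h$ and to $1$, gives the reverse inequality and \eqref{limits}.
\end{proof}

\begin{lem}\label{lem:comp}
Consider two non-exploding arms with the same constant volatility and starting point. Let their drifts $m(s,y)\le\tilde m(s,y)$ be locally Lipschitz. Then $M\le\tilde M$ for every bounded nondecreasing $h$.
\end{lem}

\begin{proof}
Drive both equations by one Wiener process. Each solution generates the filtration of that process, so both have the same stopping times. The comparison theorem \cite[Theorem VI.1.1]{IW} gives $X\le\tilde X$.
\end{proof}

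\begin{exemp}[Constant drift]\label{ex:const}
Take $\sigma=\sigma_2$ and $m=\sigma_2^2\theta$. Write $\beta=\beta(\theta)$ and $\gamma=B(\theta)+\theta=1/(\ell^2\beta)$. Then $\varphi(y)=\ee^{-\gamma y}$ and $\langle f\rangle_x=S_\beta f(x)$, where
\[
S_bf(x)=\int_0^\infty b\,\ee^{-bu}f(x+u)\,\dd u .
\]
In the same way $\alpha M^{(1)}=S_{B_0}h$. For a reward $h$, integration by parts gives
\begin{equation}\label{parts}
S_bh(x)=h(x)+\int_x^\infty\ee^{-b(z-x)}\,\dd h(z).
\end{equation}
Now let $Q\ge0$ be bounded, Lipschitz and zero on a left half-line, and put $f=Q-Q'/\beta$. Then $S_\beta f=Q$, so Lemma \ref{lem:res} applies and gives
\begin{equation}\label{pQ}
p_f(y)=\frac1\alpha\int_{-\infty}^y\gamma\,\ee^{-\gamma(y-v)}Q(v)\,\dd v\ \ge 0 .
\end{equation}
\end{exemp}

\section{Gittins' indices under mixtures of changes of measure}\label{sec:mix}

Let $J\subset\R$ be closed, and let $(m_\theta)_{\theta\in J}$ be globally Lipschitz drifts such that
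\begin{equation}\label{ordered}
0\le m_{\theta'}-m_\theta\le\sigma^2(\theta'-\theta)\qquad\text{for }\theta<\theta'.
\end{equation}
Fix $x\in\R$ and put $\ell=\sigma/\sqrt{2\alpha}$. Let $\PP^\theta$ be the law of \eqref{sde} with drift $m_\theta$, started at $x$. The corresponding objects of Section \ref{sec:homog} are written $\varphi_\theta$, $\I_\theta$, $D_\theta$ and $M_\theta$.

We study the arm with law $\PP=\int\PP^\theta\,\nu(\dd\theta)$, where $\nu$ is a probability measure on $J$. The gambler sees the path but not $\theta$. For instance, suppose that each $m_\theta=\mu+\sigma^2(\ln F_\theta)'$ is a transform as in \cite[Theorem 3.1]{HR}, with eigenvalue $\Gamma_\theta$. Then $\PP$ has density
\[
\int\ee^{-\Gamma_\theta s}\,\frac{F_\theta(X_s)}{F_\theta(x)}\,\nu(\dd\theta)
\]
with respect to the diffusion with drift $\mu$.

\begin{thm}[Index of a mixture]\label{thm:mix}
Assume \eqref{ordered} and $\int\ee^{\ell|\theta|}\,\dd\nu<\infty$. Put $\gamma_\theta=-\varphi_\theta'(x)/\varphi_\theta(x)$. For every bounded nondecreasing $h$, the index $M$ of the arm with law $\PP$ satisfies
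\begin{equation}\label{mix}
\frac{\int\gamma_\theta\,M_\theta(x)\,\nu(\dd\theta)}{\int\gamma_\theta\,\nu(\dd\theta)}
\ \le\ M\ \le\
\frac{\int\ee^{\ell\theta}M_\theta(x)\,\nu(\dd\theta)}{\int\ee^{\ell\theta}\,\nu(\dd\theta)} .
\end{equation}
The lower bound is an equality whenever $\PP$ is itself the law of a diffusion \eqref{sde}. In the upper bound, $\ell$ cannot be replaced by a smaller constant.
\end{thm}

The proof rests on the following estimate, which is uniform over all stopping rules.

\begin{lem}\label{lem:harnack}
For every stopping time $\tau$ on path space and all $\theta,\theta'\in J$,
\[
D_{\theta'}\le\ee^{\ell|\theta-\theta'|}D_\theta .
\]
\end{lem}

\begin{proof}
By monotone convergence we may take $\tau$ bounded. Let $\theta\ne\theta'$, and let $Z$ be the density process of $\PP^{\theta'}$ with respect to $\PP^\theta$. Under $\PP^\theta$ we have $\dd Z=\xi Z\,\dd W$ with $|\xi|\le\sigma|\theta-\theta'|$. Define $q>0$ by $q(q+1)\ell^2(\theta-\theta')^2=1$. Then $q(q+1)\xi^2/2\le\alpha$, so $\ee^{-\alpha s}Z_s^{-q}$ is a positive supermartingale. Since $Z^{-q}\ge1+q-qZ$,
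\[
1\ge\E^\theta\big[\ee^{-\alpha\tau}Z_\tau^{-q}\big]\ge(1+q)(1-D_\theta)-q(1-D_{\theta'}).
\]
Hence $D_{\theta'}\le(1+1/q)D_\theta$. Finally, the Cauchy--Schwarz inequality gives
\[
\ln(1+1/q)=\int_q^{q+1}\frac{\dd u}u\le\frac1{\sqrt{q(q+1)}}=\ell|\theta-\theta'|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
For every $\tau$,
\[
\I(h)=\int\I_\theta(h)\,\dd\nu\le\int M_\theta(x)D_\theta\,\dd\nu,\qquad D=\int D_\theta\,\dd\nu .
\]
As functions of $\theta$, the index $M_\theta(x)$ is nondecreasing by Lemma \ref{lem:comp}, and $\ee^{-\ell\theta}D_\theta$ is nonincreasing by Lemma \ref{lem:harnack}. Their covariance under the probability proportional to $\ee^{\ell\theta}\nu$ is therefore nonpositive. This gives the upper bound.

For the lower bound take $\tau=T_{x-\varepsilon}$. By \eqref{limits}, $D_\theta/\varepsilon\to\gamma_\theta$ and $\I_\theta(h)/\varepsilon\to\gamma_\theta M_\theta(x)$. By Lemma \ref{lem:harnack}, both quantities are bounded in absolute value by a constant times $\ee^{\ell|\theta|}$. So $\I(h)/D$ converges to the left side of \eqref{mix}. If $\PP$ is the law of a diffusion \eqref{sde}, this limit is $M$, again by \eqref{limits}.

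For the last claim take $m_\theta=\sigma^2\theta$, $\nu=\frac12(\delta_{-A}+\delta_A)$, $x=0$ and any reward. Then $\PP$ is the diffusion with drift $\sigma^2A\tanh(Ay)$. Thus $M$ is the average of $M_A(0)>M_{-A}(0)$ with weights in the ratio $\gamma_A/\gamma_{-A}=\ee^{2\operatorname{arsinh}(\ell A)}$. An upper bound with constant $\ell'$ forces $\operatorname{arsinh}(\ell A)\le\ell'A$. Letting $A\to0$ gives $\ell'\ge\ell$.
\end{proof}

We now return to the arms \eqref{arm1} and \eqref{arm2}. Call $w$ a \emph{weight} if it is a positive continuous function of at most exponential growth. For $z\ge x$ put
\[
K_w(x,z)=\frac{\int w(\theta)\,\ee^{\theta x}\,\ee^{-\beta(\theta)(z-x)}\,\pi(\dd\theta)}{\int w(\theta)\,\ee^{\theta x}\,\pi(\dd\theta)} .
\]
For a given age $t$ we use the two weights
\[
w_-(\theta)=\ee^{-\sigma_2^2\theta^2t/2}/\beta(\theta),\qquad w_+(\theta)=\ee^{\ell\theta-\sigma_2^2\theta^2t/2},
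\]
and write $K_\pm=K_{w_\pm}$.

\begin{cor}\label{cor:sandwich}
For every spread, reward, age and position,
\begin{equation}\label{sandwich}
\begin{aligned}
\alpha\Delta(t,x)&\ge\int_x^\infty\big[K_-(x,z)-\ee^{-B_0(z-x)}\big]\dd h(z),\\
\alpha\Delta(t,x)&\le\int_x^\infty\big[K_+(x,z)-\ee^{-B_0(z-x)}\big]\dd h(z).
\end{aligned}
\end{equation}
Moreover, with $\widehat M(t,x)=\alpha^{-1}\int S_{\beta(\theta)}h(x)\,\pi_{t,x}(\dd\theta)$,
\begin{equation}\label{strip}
\widehat M(t,x)\le M^{(2)}(t,x)\le\widehat M(t,x+\ell).
\end{equation}
\end{cor}

\begin{proof}
By \eqref{hidden}, Theorem \ref{thm:mix} applies with $m_\theta=\sigma_2^2\theta$ and $\nu=\pi_{t,x}$. Example \ref{ex:const} turns \eqref{mix} into \eqref{sandwich}. The first inequality in \eqref{strip} holds because $\gamma_\theta$ and $M_\theta(x)$ both increase with $\theta$. The second holds because $\ee^{\ell\theta}\pi_{t,x}$ is proportional to $\pi_{t,x+\ell}$ and $M_\theta(x)\le M_\theta(x+\ell)$.
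\end{proof}

\section{Optimal allocation for an arbitrary spread}\label{sec:alloc}

Fix an age $t\ge0$ and define
\[
L(t,x)=\int\frac{\pi_{t,x}(\dd\theta)}{\beta(\theta)},\qquad
R(x)=\frac{\int\ee^{B(\theta)x}\,\pi(\dd\theta)}{\int\ee^{(\theta+B_0)x}\,\pi(\dd\theta)} .
\]
We say that a reward \emph{has a lower threshold} if $\Delta(t,x)<0$ for all sufficiently negative $x$.

\begin{thm}[Phase diagram]\label{thm:phase}
Let $\pi$ be any spread and let $\alpha,\sigma_1,\sigma_2>0$.
\begin{itemize}
\item[i)] If $B_0\le b_1$, then $\Delta<0$ everywhere, for every reward. If $B_0\ge b_3$, then $\Delta>0$ everywhere, for every reward.
\item[ii)] If $b_1<B_0<b_3$, the equation $L(t,x)=1/B_0$ has a unique root $x_+(t)$. For $x\ge x_+(t)$, every reward has $\Delta(t,x)>0$. For each $x<x_+(t)$, some admissible reward has $\Delta(t,x)<0$.
\item[iii)] Let $b_1<B_0<b_3$. If
\begin{equation}\label{criterion}
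\lim_{x\to-\infty}R(x)=0,
\end{equation}
then every reward has a lower threshold. If \eqref{criterion} fails, some admissible reward has none. Condition \eqref{criterion} holds for $B_0<b_2$ and fails for $B_0>b_2$.
\end{itemize}
\end{thm}

\begin{thm}[The re-entrant phase]\label{thm:reentrant}
Let $b_2<B_0<b_3$.
\begin{itemize}
\item[i)] Let $h$ be a $C^1$ reward with $x^{-1}\ln h'(x)\to\kappa\in[0,\infty]$ as $x\to-\infty$. For all sufficiently negative $x$, we have $\Delta(t,x)>0$ if $\kappa>b_2$, and $\Delta(t,x)<0$ if $\kappa<b_2$.
\item[ii)] Let $h(x)=1/(1+\ee^{-\kappa(x-y)})$ with $\kappa>b_2$. If $y$ is sufficiently negative, then $\Delta(t,\cdot)$ is positive near $\pm\infty$ and negative at $y$.
\item[iii)] For some admissible reward, $\Delta(t,\cdot)$ changes sign infinitely often.
\end{itemize}
\end{thm}

\begin{thm}[Single threshold]\label{thm:single}
Assume $\theta_->-\infty$. The following are equivalent.
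\begin{itemize}
\item[i)] $\theta_0=|\theta_-|$.
\item[ii)] For every $B_0\in(b_1,b_3)$ and every reward, there is $x_*(t)\in\R$ such that $\Delta(t,x)<0$ for $x<x_*(t)$ and $\Delta(t,x)>0$ for $x>x_*(t)$.
\end{itemize}
\end{thm}

Table \ref{tab} summarizes the four regimes.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Range of $\sigma_2/\sigma_1$ & Very low wealth & High wealth\\
\midrule
$(0,\ell b_1]$ & Brownian & Brownian\\
$(\ell b_1,\ell b_2)$ & Brownian & risky\\
$(\ell b_2,\ell b_3)$ & Brownian if $\kappa<b_2$, risky if $\kappa>b_2$ & risky\\
$[\ell b_3,\infty)$ & risky & risky\\
\bottomrule
\end{tabular}
\caption{The preferred arm when both arms are at the same position. The line $\sigma_2/\sigma_1=\ell b_2<\ell b_3$ is governed by Eq.\eqref{criterion}.}\label{tab}
\end{table}

We first record how the kernels behave at low wealth. For a weight $w$ put
\[
R_w(x)=\ee^{-B_0x}K_w(x,0)=\frac{\int w\,\ee^{B(\theta)x}\,\dd\pi}{\int w\,\ee^{(\theta+B_0)x}\,\dd\pi},\qquad x\le0,
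\]
and write $R_\pm=R_{w_\pm}$.

\begin{lem}\label{lem:laplace}
Let $w$ be a weight. The following hold as $x\to-\infty$.
\begin{itemize}
\item[i)] Let $\psi(\theta)$ be either $\theta$ or $B(\theta)$, and let $\psi_*$ be its infimum on the support of $\pi$. For $a>\psi_*$, the set $\{\psi\ge a\}$ carries an exponentially small fraction of $\int w\,\ee^{\psi x}\,\dd\pi$.
\item[ii)] $x^{-1}\ln K_w(x,0)\to b_2$, and $K_w(x,x+u)\to\ee^{-b_3u}$ for each $u>0$.
\item[iii)] $R_w(x)\to0$ if and only if $R(x)\to0$.
\end{itemize}
\end{lem}

\begin{proof}
For $\psi_*<a'<a$ and $x<0$,
\[
\int_{\{\psi\ge a\}}w\,\ee^{\psi x}\,\dd\pi\le\ee^{ax}\int w\,\dd\pi,\qquad
\int w\,\ee^{\psi x}\,\dd\pi\ge\ee^{a'x}\int_{\{\psi\le a'\}}w\,\dd\pi>0 .
\]
This proves i) and shows that $x^{-1}\ln\int w\,\ee^{\psi x}\,\dd\pi\to\psi_*$. The two values of $\psi_*$ are $\theta_-$ and $B(\theta_0)$, and ii) follows.

If $\theta_-=-\infty$, then $b_2=\infty$, so both $R_w$ and $R$ tend to $0$. Otherwise, for both choices of $\psi$, the part of the support where $\psi\le a$ is compact. On it $w$ lies between two positive constants. By i), so does $R_w/R$ near $-\infty$.
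\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
\emph{Part i).} On the support of $\pi$ we have $b_1\le\beta\le b_3$, and $\beta$ is not almost surely constant. For $z>x$ it follows that $K_+(x,z)<\ee^{-B_0(z-x)}$ if $B_0\le b_1$, and that $K_-(x,z)>\ee^{-B_0(z-x)}$ if $B_0\ge b_3$. Now apply \eqref{sandwich}.

\smallskip
\emph{Part ii), $x\ge x_+(t)$.} The function $L$ is jointly continuous. Since $1/\beta$ is strictly increasing, $L(t,\cdot)$ increases strictly, with limits $1/b_3$ and $1/b_1$. So $x_+(t)$ exists and is unique. Under the probability proportional to $\beta^{-1}\pi_{t,x}$, the mean of $\beta$ is $1/L(t,x)$. For $z>x\ge x_+(t)$, Jensen's inequality gives
\[
K_-(x,z)>\ee^{-(z-x)/L(t,x)}\ge\ee^{-B_0(z-x)},
\]
and so $\Delta(t,x)>0$.

\smallskip
\emph{Part ii), $x<x_+(t)$.} Choose $c>B_0$ and $s_0,\varepsilon_0>0$ such that $L(t+s,y)\le1/c$ for $0\le s\le s_0$ and $y\le x+\varepsilon_0$. Let $z=x+\varepsilon$ with $0<\varepsilon<\varepsilon_0$. We first treat the step function $\one_{[z,\infty)}$.

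For $a>0$, let $Q_a$ equal $0$ on $(-\infty,z-a]$, equal $1$ on $[z,\infty)$, and be affine in between. Fix $\theta$, put $f_a=Q_a-Q_a'/\beta$, and let $p_a$ be its resolvent \eqref{pQ}. Then
\[
f_a\ge1-\Big(1+\frac1{\beta a}\Big)\one_{(-\infty,z)}\ \text{ a.e.},\qquad
p_\varepsilon(x)=0,\qquad p_a-p_\varepsilon\le\frac{\gamma a}\alpha .
\]
Take $a=c\varepsilon/\beta$. Since $p_a,p_\varepsilon\ge0$, the strong Markov property gives, for every $\tau$,
\begin{multline}\label{twoscale}
\E^\theta\Big[\int_0^{\tau\wedge s_0}\ee^{-\alpha s}f_\varepsilon(X_s)\,\dd s+\int_{\tau\wedge s_0}^\tau\ee^{-\alpha s}f_a(X_s)\,\dd s\Big]\\
\le\E^\theta\big[\one_{\{\tau>s_0\}}\ee^{-\alpha s_0}(p_a-p_\varepsilon)(X_{s_0})\big]
\le\frac{c\varepsilon\gamma}{\alpha\beta}\cdot\frac{D_\theta}{1-\ee^{-\alpha s_0}} .
\end{multline}

We average this over $\theta\sim\pi_{t,x}$. Lemma \ref{lem:harnack} gives
\[
D_\theta\int\ee^{-\ell|\theta'|}\,\pi_{t,x}(\dd\theta')\le\ee^{\ell|\theta|}D,
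\]
and $\gamma/\beta$ grows at most quadratically in $\theta$. So the average of the right side of \eqref{twoscale} is at most $C\varepsilon\,\I(1)$, with $C$ independent of $\tau$ and $\varepsilon$. On the left side, insert the lower bounds for $f_\varepsilon$ and $f_a$. In the first integral, \eqref{hidden} lets us replace $1/\beta(\Theta)$ by $L(t+s,X_s)$, which is at most $1/c$ when $X_s<z$. In the second integral, $\beta a=c\varepsilon$. We obtain
\[
\I(1)-\Big(1+\frac1{c\varepsilon}\Big)\I\big(\one_{(-\infty,z)}\big)\le C\varepsilon\,\I(1).
\]
For the step function and small $\varepsilon$, this yields
\[
\alpha M^{(2)}(t,x)\le1-\frac{c\varepsilon(1-C\varepsilon)}{1+c\varepsilon}<\ee^{-B_0\varepsilon}=\alpha M^{(1)}(x).
\]

The rewards $h_n(y)=1/(1+\ee^{n-n^2(y-z)})$ are admissible. They satisfy $h_n\le\one_{[z,\infty)}+\ee^{-n}$, so they raise $\alpha M^{(2)}(t,x)$ by at most $\ee^{-n}$. Also $S_{B_0}h_n(x)\to\ee^{-B_0\varepsilon}$. Hence $\Delta(t,x)<0$ for $h_n$ when $n$ is large.

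\smallskip
\emph{Part iii), sufficiency.} Assume \eqref{criterion}, so that $R_+(x)\to0$. The function $z\mapsto K_+(x,z)\ee^{B_0(z-x)}$ is a mixture of exponentials, hence convex. It equals $1$ at $z=x$ and $R_+(x)$ at $z=0$. For very negative $x$ it is therefore at most $1$ on $[x,0]$. For $z\ge0$ we have $K_+(x,z)\le K_+(x,0)=\ee^{B_0x}R_+(x)$. Thus \eqref{sandwich} gives
\[
\alpha\,\ee^{-B_0x}\Delta(t,x)\le R_+(x)\int_0^\infty\dd h-\int_0^\infty\ee^{-B_0z}\,\dd h(z),
\]
which is negative near $-\infty$.

\smallskip
\emph{Part iii), necessity.} Lemma \ref{lem:laplace} ii) shows that $R\to0$ if $B_0<b_2$, and that $R\to\infty$ if $B_0>b_2$. Suppose that \eqref{criterion} fails. Then $b_2\le B_0<b_3$, so $\theta_0<|\theta_-|<\infty$. There are also $r>0$ and $x_n\to-\infty$ with $R_-(x_n)\ge r$. Let $\mu_n$ be the probability proportional to $w_-\ee^{B(\theta)x_n}\pi$. Then
\[
K_-(x_n,z)\,\ee^{B_0(z-x_n)}=R_-(x_n)\int\ee^{(B_0-\beta(\theta))z}\,\mu_n(\dd\theta).
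\]
By Lemma \ref{lem:laplace} i), $\mu_n$ concentrates near the support points with $|\theta|=\theta_0$. Such points lie strictly above $\theta_-$, so they satisfy $\beta(\theta)<b_2\le B_0$. Hence there is $\varepsilon>0$ such that, for large $n$ and all $z\ge0$, the last display is at least $\frac r2\ee^{\varepsilon z}$. Choose $z_0\ge0$ with $\frac r2\ee^{\varepsilon z_0}\ge2$. By \eqref{sandwich},
\[
\alpha\,\ee^{-B_0x_n}\Delta(t,x_n)\ge\int_{z_0}^\infty\ee^{-B_0z}\,\dd h(z)-\int_{-\infty}^{z_0}\ee^{-B_0z}\,\dd h(z).
\]
Take for $h$ the distribution function of $N(z_0+B_0+1,1)$. Then $\ee^{-B_0z}\dd h(z)$ is proportional to $N(z_0+1,1)$, and the right side is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reentrant}]
\emph{Part i), $\kappa>b_2$.} Choose $r$ with $b_2<r<\min(\kappa,B_0)$. Then $\int_\R\ee^{-rz}\,\dd h<\infty$. For $x\le-1$, the lower bound in \eqref{sandwich} is at least
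\[
K_-(x,0)\,[h(0)-h(-1)]-\ee^{rx}\int_\R\ee^{-rz}\,\dd h(z).
\]
This is positive near $-\infty$, because $K_-(x,0)=\ee^{b_2x+o(|x|)}$.

\smallskip
\emph{Part i), $\kappa<b_2$.} Choose $r\in(\kappa,b_2)$ and $c\in(B_0,b_3)$. Define $K^\sharp$ like $K_+$, but with the integral in the numerator restricted to $\{\beta<c\}$. Then $K_+(x,z)\le\ee^{-c(z-x)}+K^\sharp(x,z)$. By Lemma \ref{lem:laplace} i) and ii), there is $\varepsilon>0$ such that, for very negative $x$,
\[
K^\sharp(x,x)\le\ee^{\varepsilon x},\qquad K^\sharp(x,0)\le\ee^{(r+\varepsilon)x}.
\]
The convex function $z\mapsto K^\sharp(x,z)\ee^{r(z-x)}$ is then at most $\ee^{\varepsilon x}$ on $[x,0]$. Consequently
\[
\int_x^\infty K^\sharp(x,z)\,\dd h(z)\le\ee^{(r+\varepsilon)x}\Big[\int_x^0\ee^{-rz}\,\dd h(z)+\int_0^\infty\dd h\Big]=\ee^{(\kappa+\varepsilon)x+o(|x|)} .
\]
On the other hand, for some constant $C>0$,
\[
\int_x^\infty\big[\ee^{-B_0(z-x)}-\ee^{-c(z-x)}\big]\dd h(z)\ge C\,[h(x+2)-h(x+1)]=\ee^{\kappa x+o(|x|)} .
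\]
So the upper bound in \eqref{sandwich} is negative near $-\infty$.

\smallskip
\emph{Part ii).} Let $\chi$ be bounded, continuous, nondecreasing, and not constant on $(0,\infty)$. By Lemma \ref{lem:laplace} ii) and dominated convergence, as $y\to-\infty$,
\begin{equation}\label{translate}
\int_0^\infty\big[K_+(y,y+u)-\ee^{-B_0u}\big]\dd\chi(u)\to\int_0^\infty\big[\ee^{-b_3u}-\ee^{-B_0u}\big]\dd\chi(u)<0 .
\end{equation}
With $\chi(u)=1/(1+\ee^{-\kappa u})$, this gives $\Delta(t,y)<0$. Positivity near $\pm\infty$ follows from part i) and Theorem \ref{thm:phase} ii).

\smallskip
\emph{Part iii).} Both bounds in \eqref{sandwich} are linear in $h$, and they involve only the restriction of $\dd h$ to $(x,\infty)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Start with $x_0=0$ and the standard normal distribution function $h_0$. Given $x_{n-1}$ and $h_{n-1}$, we set
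\[
h_n=h_{n-1}+2^{-n}\chi(\cdot-y_n),
\]
with $y_n$ chosen as follows.

By Lemma \ref{lem:laplace} ii) and monotonicity in $z$, we have $K_+(y,z)\to0$ for each fixed $z$ as $y\to-\infty$. So the contribution of $h_{n-1}$ to the upper bound at $y$ tends to $0$. By \eqref{translate}, we can choose $y_n<x_{n-1}-2$ such that the upper bound for $h_n$ is negative at $y_n$. Since $h_n$ has $\kappa=\infty$, the proof of part i) gives $x_n<y_n$ at which the lower bound for $h_n$ is positive.

Later steps change $\dd h$ only to the left of $x_n$. The limit $h=\lim h_n$ is admissible, and it satisfies $\Delta(t,y_n)<0<\Delta(t,x_n)$ for all $n\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
If i) fails, then $b_2<b_3$, and Theorem \ref{thm:reentrant} shows that ii) fails.

Assume i). Then $\theta^2$ is nondecreasing on the support of $\pi$, so $\pi_{s,y}$ decreases in the likelihood ratio order as $s$ grows. Hence $L(s,y)$ and the drift $\sigma_2^2\int\theta\,\pi_{s,y}(\dd\theta)$ are nonincreasing in $s$. By Lemma \ref{lem:comp}, so is $M^{(2)}(s,y)$.

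Since $b_1<B_0<b_3=b_2$, Theorem \ref{thm:phase} shows that $x_*(t)=\sup\{z:\Delta(t,z)\le0\}$ is finite. It remains to prove that
\[
\Delta(t,z)\le0\ \text{ and }\ x<z\quad\Longrightarrow\quad\Delta(t,x)<0 .
\]
Fix such $x$ and $z$. By Theorem \ref{thm:phase} ii) we have $z<x_+(t)$. Thus $c=1/L(t,z)$ satisfies
\begin{equation}\label{Lbound}
c>B_0,\qquad L(t+s,y)\le1/c\quad\text{for }s\ge0,\ y\le z .
\end{equation}
Put $g=S_{B_0}h(z)>h(z)$. Let $\tilde h$ equal $h$ on $(-\infty,z)$ and $g$ on $[z,\infty)$. Start the second arm at $(t,x)$, and let $\tau$ be any stopping time.

\smallskip
\emph{Step 1: $\I(h)\le\I(\tilde h)$.} Let $U_1<V_1<U_2<\cdots$ be the successive hitting times of $z$, then $z-\varepsilon$, then $z$, and so on. On $\{U_n<\tau\}$ we have
\[
\alpha M^{(2)}(t+U_n,z)\le\alpha M^{(2)}(t,z)\le g .
\]
The strong Markov property of $(t+s,X_s)$ and the definition of the index therefore give
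\[
\E\int_{U_n\wedge\tau}^{V_n\wedge\tau}\ee^{-\alpha s}\,[h(X_s)-g]\,\dd s\le0 .
\]
We have $X\ge z-\varepsilon$ on the intervals $[U_n,V_n]$, and $X<z$ outside them. Summing over $n$,
\[
\I(h-\tilde h)=\I\big((h-g)\one_{[z,\infty)}\big)\le2\|h\|_\infty\,\I\big(\one_{[z-\varepsilon,z)}\big).
\]
The right side tends to $0$ with $\varepsilon$.

\smallskip
\emph{Step 2: $\I(\tilde h)\le S_c\tilde h(x)\,\I(1)$.} The function $G=S_c\tilde h$ is bounded, Lipschitz, nondecreasing, and constant on $[z,\infty)$. It satisfies $G-G'/c=\tilde h$ almost everywhere. Put $Q=(G-G(x))^+$, which vanishes on $(-\infty,x]$. Then, almost everywhere,
\[
\tilde h-G(x)\le Q-Q'/c\le Q-L(t+s,\cdot)\,Q' .
\]
The first inequality is an equality above $x$, and below $x$ it says $\tilde h\le G(x)$. The second follows from \eqref{Lbound}, since $Q'\ge0$ and $Q'=0$ above $z$. By \eqref{hidden},
\[
\I\big(\tilde h-G(x)\big)\le\int\I_\theta\Big(Q-\frac{Q'}{\beta(\theta)}\Big)\,\pi_{t,x}(\dd\theta).
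\]
The integrand is nonpositive by Example \ref{ex:const} and Lemma \ref{lem:res}.

\smallskip
\emph{Step 3.} The two steps give
\[
\alpha M^{(2)}(t,x)\le S_c\tilde h(x)<S_{B_0}\tilde h(x)=S_{B_0}h(x)=\alpha M^{(1)}(x).
\]
The strict inequality holds because $c>B_0$ and $\tilde h$ is nondecreasing and not constant on $(x,\infty)$. The equality after it follows from the choice of $g$ and the lack of memory of the exponential law.
\end{proof}

\begin{cor}[The model of Hongler and Rivier]\label{cor:HR}
Consider the spread \eqref{HRmodel} with any $\Gamma>0$, and assume \eqref{HRwindow}. For every reward, $\Delta$ has exactly one zero $x_*$. It is negative to the left of $x_*$ and positive to the right. With $B=B(A)$ and
\[
\Psi(z)=(B+A)\ee^{-(B-A)z}+(B-A)\ee^{-(B+A)z},
\]
the threshold $x_*$ is the unique solution of
\[
\int_x^\infty\Big[\frac{\Psi(z)}{\Psi(x)}-\ee^{-B_0(z-x)}\Big]\dd h(z)=0 .
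\]
\end{cor}

\begin{proof}
Here $\theta_0=|\theta_-|=A$, and \eqref{HRwindow} reads $b_1<B_0<b_3$. The arm is time-homogeneous with a Lipschitz drift, so the lower bound in \eqref{sandwich} is an equality, with $K_-(x,z)=\Psi(z)/\Psi(x)$. In particular $\Delta$ is continuous, and Theorem \ref{thm:single} applies.
\end{proof}

\medskip
We end with three remarks. First, the new phase appears under arbitrarily small perturbations of the model \eqref{HRmodel}. If we move any positive fraction of the mass, less than all of it, proportionally to $\theta=0$, the spread stays centered and $\theta_0=0$. The re-entrant phase is then
\[
1+\sqrt{\Gamma/\alpha}<\frac{\sigma_2}{\sigma_1}<\sqrt{1+\Gamma/\alpha}+\sqrt{\Gamma/\alpha}.
\]
The uniform law on $[-A,A]$ has the same phase boundaries. To interpret this, note that far below the origin a drift parameter $\theta$ has posterior weight of exponential order $\ee^{(\theta-\theta_-)x}$, and offers a discounted chance $\ee^{\beta(\theta)x}$ of returning to $0$. The product is largest for the smallest $|\theta|$. What draws a very poor gambler back to the risky arm is thus the possibility that it has no trend and was merely unlucky.

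Second, both alternatives of Theorem \ref{thm:phase} iii) occur on the critical line $B_0=b_2<b_3$. If $\pi$ has an atom at $\theta_-$, then on this line
\[
\lim_{x\to-\infty}R(x)=\pi(\{-\theta_0,\theta_0\})\big/\pi(\{\theta_-\}),
\]
which can be zero or positive.

Third, for a Gaussian spread we have $b_1=0$ and $b_2=b_3=\infty$. Both thresholds then exist for every reward and every pair of volatilities. Theorem \ref{thm:single} does not cover supports that are unbounded below, and we leave open when the two thresholds merge in that case.

\end{document}
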